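# Post-Training Without Reward Models or Propensities: Why Reward-Weighted SFT Is Universal, and How Far It Can Go

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-weighted supervised fine-tuning (SFT) improves a recommender from logs alone, with no reward model and no propensity scores. We ask whether any other algorithm could do more under these constraints. A learner receives logs and a policy class containing a target policy, and must match the target's value. We classify the fully supported targets for which this is possible, assuming only that duplicating a catalog item does not affect the target. For ratings on a finite scale and for noiseless rewards, *whenever any algorithm succeeds, SFT with one fixed reward weight also succeeds*, at a rate independent of catalog size.

The classification determines which weight to use. Under arbitrary rating noise, no safe learnable target improves on the logging policy by more than linear weighting does, and the RLHF target is unlearnable at every temperature. Under a common additive noise law, exponential weighting gives the only safe learnable targets that depend on rewards through advantages. Its sample cost $e^{R/\lambda}$, for reward range $R$ and temperature $\lambda$, is minimax optimal even with two well-covered items.

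## 1 Introduction

A generative recommender is first trained to imitate logged behavior and then post-trained on user feedback. Chidambaram et al. (2026) identify three constraints on the second stage at production scale.

- **No reliable reward model.** Feedback is too sparse to predict rewards across the catalog.
- **No propensities.** The logging policy is unknown and hard to estimate.
- **No interaction.** The dataset is fixed.

They argue that SFT with weights $\exp(r/\lambda)$, called Exp-RSFT, is uniquely suited to these constraints, and they report large gains over PPO and DPO. Their theory bounds how much value an exponentially tilted policy can lose to noise. It does not address uniqueness, which is a claim about every algorithm that respects the constraints.

We make that claim precise and determine when it holds. The learner's only modeling assumption is that its policy class contains the policy it is aiming for. Rewards and propensities may otherwise vary arbitrarily between contexts. Our contributions are as follows.

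- **Reward-weighted SFT is universal.** Every learnable, fully supported target that respects item duplication is described by a reward weight and one scalar. For ratings and noiseless rewards, SFT with that weight matches its value (Theorems 4.2 and 4.3).
- **Safe improvement has an exact ceiling.** For ratings starting at zero, a learnable target that never harms gains at most $\mathrm{Var}(r)/\mathbb E[r]$, where $r$ is the mean reward of a logged item. Linear weighting attains this on every instance (Theorem 4.5).
- **Exponential weighting is unique under common noise, and its cost is unavoidable.** We characterize it axiomatically and find its minimax rate up to universal constants (Theorems 4.6 and 4.7).
- **A value baseline changes what can be learned.** One extra number per context allows improvement that is first order in the advantages, whereas the ceiling is second order (Section 5).

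## 2 Related Literature

Weighted likelihood methods go back to Dayan and Hinton (1997) and Peters and Schaal (2007), with advantage-weighted variants such as Nair et al. (2020). Ma et al. (2019) give a finite-sample improvement bound for linear weights without propensities. Russo (2026) shows that linear weighting, or success conditioning, solves a $\chi^2$ trust-region problem, and computes its gain. We show that this gain cannot be exceeded by any safe learnable target in our model. The risk sensitivity of nonlinear weights is known; see Russo (2026) and de Vries et al. (2026).

The closest converse results restrict the form of the algorithm. Shu et al. (2026) characterize the SFT weights that induce the KL-regularized optimum. Cao et al. (2026) characterize consistent updates within a template of off-policy policy gradients. Our converse ranges over all learners and does not fix the target in advance.

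The obstruction we use is Simpson's paradox, hidden among many contexts by the randomization device of Robins and Ritov (1997); see also Wang et al. (2017). Stability under pooling is central to property elicitation (Lambert et al., 2008; Noarov and Roth, 2023). Pooling and cloning axioms also characterize voting rules (Young, 1975; Brandl et al., 2016), and our separation step is in that tradition. We assume no pooling axiom. Since the learner need only match a value, some learnable targets are not preserved by pooling.

## 3 Background

### 3.1 Problem Setting

Fix a family $\mathcal F$ of reward distributions on $\mathbb R$ whose means $r(F)$ are finite and not all equal. Two families are of particular interest.

- **Ratings.** All distributions with full support on a finite scale $\mathcal Y$, where $|\mathcal Y|\ge2$ and $y_0=\min\mathcal Y$. Clicks are the case $\mathcal Y=\{0,1\}$.
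- **Additive noise.** The laws of $\mu+\xi$ for $\mu\in\mathbb R$, where $\xi$ is a fixed bounded variable with mean zero. The case $\xi=0$ is *noiseless*.

An *instance* $P=(\beta_a,F_a)_{a\in\mathcal A}$ describes one context. It consists of a finite catalog, positive logging probabilities $\beta_a$, and laws $F_a\in\mathcal F$. Write $r_a=r(F_a)$ and $V_P(\pi)=\sum_a\pi_ar_a$.

An *environment* is a distribution on a finite context set, with an instance $P_s$ on a common catalog for each context $s$. The log consists of $n$ independent triples $(s_i,a_i,y_i)$ of context, logged item and observed reward. A policy has value $V(\pi)=\mathbb E_sV_{P_s}(\pi(\cdot|s))$.

A *target rule* $T$ maps each instance to a distribution on its catalog. It defines the target policy $\pi^*(\cdot|s)=T(P_s)$. Behavior cloning is the rule $T(P)=\beta$. The RLHF target, regularized toward the logging policy, is
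$$T^{\rm KL}_\lambda(P)_a\propto\beta_ae^{r_a/\lambda}.$$

A *split* of $P$ replaces each item $a$ by finitely many clones, with positive shares $k$ summing to one. A clone has logging probability $k\beta_a$ and law $F_a$. Items may also be relabeled.

**Definition 3.1.** A rule $T$ is:

- *clone-invariant* if, in every split, a clone of $a$ with share $k$ receives probability $kT(P)_a$;
- *positive* if $T(P)_a>0$ for all $P,a$;
- *safe* if $V_P(T(P))\ge V_P(\beta)$ for all $P$;
- *advantage-based* if $T(P)$ depends only on $\beta$ and the advantages $r_a-V_P(\beta)$.

The RLHF target has all four properties. So does best-of-$k$ sampling from $\beta$ according to mean reward. We never assume that a rule is continuous.

**Definition 3.2 (Learnability).** A *menu* is a finite set of instances. A rule is *learnable* if, for every menu, integer $M$ and $\varepsilon>0$, there are a sample size $n$ and a learner with the following property. Whenever each $P_s$ is a split of a menu instance, and the learner is given a class $\Pi\ni\pi^*$ with $|\Pi|\le M$, its output has expected regret
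$$V(\pi^*)-\mathbb EV(\hat\pi)\le\varepsilon .$$

The learner knows the menu and the context distribution. It may randomize, use unlimited computation, and output a policy outside $\Pi$. It is not told which instance belongs to which context, and $n$ cannot depend on the number of contexts or items.

### 3.2 Reward-Weighted Policy Optimization

Given a nonnegative function $w$ of the observed reward, *$w$-SFT* returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^nw(y_i)\log\pi(a_i|s_i),$$
with $0\log0=0$. Write $w(F)=\mathbb E_{y\sim F}w(y)$. The associated rule is
$$T_w(P)_a=\frac{\beta_aw(F_a)}{Z(P)},\qquad Z(P)=\sum_a\beta_aw(F_a).$$

We will need a slightly larger family. For $\kappa\ge0$, say that $T$ has *form $(w,\kappa)$* if every instance has a number $c(P)$ such that
$$\beta_a\,w(F_a)=T(P)_a\,\bigl(c(P)+\kappa r_a\bigr)\qquad\text{for all }a.\tag{1}$$
The case $\kappa=0$ is $T_w$, and larger $\kappa$ damps the preference for high mean rewards. For ratings, each nonzero $w\ge0$ and each $\kappa\ge0$ define exactly one rule, because normalization determines $c(P)$.

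## 4 Theoretical Analysis

We start with an example showing that a realizable, well-covered target can be out of reach. All proofs are in Appendix A.

**Proposition 4.1 (Warm-Up).** *For clicks and $\lambda=0.4/\log4$, every learner has worst-case expected regret at least $1/30$ against $T^{\rm KL}_\lambda$. This holds at every sample size, with two items and two policies.*

The example mixes two types of context in equal proportions.

| Type | Logging probabilities | Click rates | Target |
|---|---|---|---|
| I | $(2/3,\ 1/3)$ | $(0.1,\ 0.1)$ | $(2/3,\ 1/3)$ |
| II | $(1/3,\ 2/3)$ | $(0.9,\ 0.5)$ | $(2/3,\ 1/3)$ |

Item 1 is better by $0.2$ on average. Yet in the pooled log each item appears half the time and has click rate $11/30$, so exchanging the items leaves the pooled log unchanged. Our main theorem builds such an example for every positive, clone-invariant rule outside the family (1).

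**Theorem 4.2 (Classification).** *Let $\mathcal F$ be any family as in Section 3.1, and let $T$ be positive, clone-invariant and learnable. Then $T$ has form $(w,\kappa)$ for some $\kappa\ge0$ and some nonzero linear functional $w$ on $\operatorname{span}\mathcal F$ that is nonnegative on $\mathcal F$.*

One pair $(w,\kappa)$ serves all catalogs, logging policies and reward laws. If no such pair exists, the proof gives regret bounded away from zero with two policies, $O(n)$ items and $O(n^2)$ contexts. The ratios of target to logging probabilities stay bounded as $n$ grows.

**Theorem 4.3 (Guarantee for Weighted SFT).** *Let $T$ be positive and have form $(w,\kappa)$, where $w$ is a function with values in $[0,W]$ on the rewards that occur. Let $\pi^*\in\Pi$ and $\epsilon_n=2W\log(|\Pi|/\delta)/n$. With probability at least $1-\delta$, $w$-SFT satisfies*
$$V(\pi^*)-V(\hat\pi)\le\epsilon_n/\kappa\quad\text{if }\kappa>0,\qquad \mathbb E_s\bigl[Z(P_s)\,h_s^2\bigr]\le\epsilon_n\quad\text{if }\kappa=0,$$
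*where $h_s^2=\sum_a\bigl(\sqrt{\hat\pi(a|s)}-\sqrt{\pi^*(a|s)}\bigr)^2$. In the second case, if mean rewards lie in an interval of length $\Lambda$, the regret is at most $\Lambda\sqrt{\epsilon_n\,\mathbb E_s[1/Z(P_s)]}$.*

The algorithm does not use $\kappa$. Combining the two theorems gives an equivalence.

**Corollary 4.4 (Universality).** *For ratings or noiseless rewards, the following are equivalent for a positive, clone-invariant rule $T$:*

1. *Some algorithm learns $T$.*
2. *$T$ has form $(w,\kappa)$ for a nonzero function $w\ge0$ and some $\kappa\ge0$.*
3. *There is a single function $w\ge 0$ such that $w$-SFT learns $T$ on every menu.*

Questions about all algorithms therefore reduce to questions about one function $w$. The first is how much improvement is available.

**Theorem 4.5 (Improvement Ceiling).** *For ratings, let $T$ be positive, clone-invariant and learnable.*

*(a) There is a weight $w$ such that $V_P(T(P))\le V_P(T_w(P))$ for every $P$.*

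*(b) If $T$ is also safe, then for every $P$,*
$$V_P(T(P))-V_P(\beta)\ \le\ \frac{\mathrm{Var}_{a\sim\beta}(r_a)}{V_P(\beta)-y_0}.\tag{2}$$
*The rule $T_w$ with $w(y)=y-y_0$ satisfies all these hypotheses and attains equality for every $P$.*

Thus one rule is best on all instances simultaneously. Russo (2026) observes that with click rates $0.495$ and $0.505$ and uniform logging, success conditioning closes only 1% of the gap to the best item. By (2), no safe learnable target closes more.

We next identify when exponential weights are the only choice.

**Theorem 4.6 (Uniqueness of Exponential Weights).** *Let $T$ be positive, clone-invariant, safe and advantage-based.*

*(a) Under additive noise, $T$ is learnable if and only if $T=T^{\rm KL}_\lambda$ for some $\lambda\in(0,\infty]$. Exp-RSFT then learns it.*

*(b) For ratings, $T$ is learnable if and only if it is behavior cloning.*

Part (a) is a precise version of the uniqueness claim of Chidambaram et al. (2026). Part (b) shows that it fails once noise can vary between items. For ratings, neither the RLHF target at any finite temperature nor best-of-$k$ for any $k\ge2$ is learnable. A method that matches these targets must rely on further information, such as a correct model of rewards or propensities.

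Finally, Exp-RSFT omits the normalizer $Z(P_s)$ from its weights. This leaves the target unchanged, but has a statistical cost that no algorithm can remove.

**Theorem 4.7 (Cost of the Missing Normalizer).** *Let $H=R/\lambda\ge3$ and $d\ge1$. Consider noiseless environments with two items, rewards in $[0,R]$ and logging probabilities in $[1/5,4/5]$. The learner is given $2^d$ policies, one of which is the target of $T^{\rm KL}_\lambda$. There are universal constants $c_1,c_2>0$ such that:*

*(a) For $n\ge H^2e^Hd$, the minimax expectation of $\mathbb E_sh_s^2$ lies between $c_1e^Hd/n$ and $c_2e^Hd/n$. Exp-RSFT attains the upper bound.*

*(b) For $n\le c_1e^Hd$, every learner has worst-case expected regret at least $c_1\lambda^2/R$.*

*(c) If $Z(P_s)$ is supplied, weighted SFT achieves expected error $\mathbb E_sh_s^2$ at most $c_2d/n$.*

Lowering the temperature is therefore expensive even without noise and with constant coverage.

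## 5 Extension to Partial Logs and Critics

So far targets were positive and every item was logged. Under *partial logging*, a context may also contain items of logging probability zero, with arbitrary laws in $\mathcal F$. The rule is applied to the logged items and gives the others probability zero. Learnability under partial logging requires Definition 3.2 to hold for these environments too.

**Proposition 5.1 (Positivity Is Automatic).** *For ratings, every clone-invariant rule that is learnable under partial logging is positive. Every $T_w$ with nonzero $w\ge0$ remains learnable.*

Under partial logging, the ceiling (2) therefore holds and is attained without a positivity hypothesis. It can be exceeded once the learner is given a value baseline.

**Proposition 5.2 (A Critic Breaks the Ceiling).** *For ratings in $[0,1]$, let $A_a=r_a-V_P(\beta)$. Define $T_+(P)_a\propto\beta_a\max(A_a,0)$, with $T_+(P)=\beta$ if all advantages vanish. This rule is clone-invariant, safe and advantage-based, and its gain is at least $\frac12\mathbb E_{a\sim\beta}|A_a|$. It is learnable under partial logging if each logged context is annotated with $V_{P_s}(\beta)$.*

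In the example with click rates $0.495$ and $0.505$, this target closes the entire gap.

## 6 Limitations

Our results assume a realizable target and are worst-case over how rewards and propensities vary with context. They do not limit methods that have an accurate reward model, an accurate propensity model, or several independent draws per context. Rules that use item features or a separate reference policy are outside Definition 3.1. For an unlearnable target, we do not determine the smallest achievable regret. The guarantees are statistical, assume exact optimization, and are not accompanied by experiments.

## Impact Statement

This work is theoretical. Here "safe" means only that expected recorded reward does not fall below that of the logging policy. It does not imply that the recorded reward reflects user welfare.

## A Proofs

### A.1 A Pooling Lemma and Proposition 4.1 Proof

A *world* is a finitely supported distribution over instances on a common catalog, all having the same target $\nu$. Its *pooled log* is $\bar P(a,\cdot)=\mathbb E[\beta_aF_a]$, and its *pooled means* are $\bar r_a=\mathbb E[r_a]$.

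**Lemma A.1.** *Take $M$ worlds on a common catalog, with all mean rewards in an interval of length $\Lambda$ and $\mathrm{TV}(\bar P_j,\bar P_1)\le\tau$ for all $j$. Let $\Pi$ consist of the constant policies $\nu_1,\dots,\nu_M$. For every learner there is an environment with $m$ contexts, all drawn from one world, on which its expected regret is at least*
$$\min_{q\in\Delta(\mathcal A)}\frac1M\sum_j\langle\nu_j-q,\bar r_j\rangle-\Lambda\Bigl(n\tau+\frac{(n+1)^2}{m}\Bigr).$$

*Proof.* Choose $j$ uniformly. Assign each of $m$ equally likely contexts an independent instance from world $j$. Measure regret at an independent test context.

The $n$ logged contexts and the test context are distinct except with probability at most $(n+1)^2/(2m)$. Outside that event, the experiment can be coupled to agree with one that draws a fresh instance at every visit. Regret lies in $[-\Lambda,\Lambda]$, so this replacement costs at most $\Lambda(n+1)^2/m$.

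In the new experiment, the learner's output is independent of the test instance. Its regret in world $j$ is therefore $\langle\nu_j-q_j,\bar r_j\rangle$, where $q_j$ is its mean output. Data processing gives $\mathrm{TV}(q_j,q_1)\le n\tau$, so replacing $q_j$ by $q_1$ costs at most $\Lambda n\tau$. Some fixed world and assignment has regret at least the average. ∎

For Proposition 4.1, use the world in the table and its mirror image. Their pooled logs agree. For every $q$, their average regret is
$$\tfrac12\bigl[0.2(\tfrac23-q_1)+0.2(\tfrac23-q_2)\bigr]=\tfrac1{30}.$$
Let $m\to\infty$. ∎

### A.2 Theorem 4.2 Proof

For an instance $P$, write $\pi_P=T(P)$ and define the measures
$$X_{P,a}=\frac{\beta_aF_a}{\pi_{P,a}},\qquad G_P=\sum_a\beta_aF_a=\sum_a\pi_{P,a}X_{P,a}.$$
Given a menu $\mathcal Q$, let $E$ be the finite-dimensional span of its reward laws. Let $D\subseteq E\times\mathbb R$ be spanned by the differences
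$$(X_{P,a}-X_{P,b},\ r_{P,a}-r_{P,b}),\qquad P\in\mathcal Q,\quad a,b\text{ items of }P.$$

**Step 1: An obstruction to learning.** Let $p$ be a strictly positive probability vector on $\mathcal Q$, and let $G=\sum_Pp_PG_P$. We claim that
$$(G,-t)\notin D\qquad\text{for every }t>0.\tag{3}$$

Suppose otherwise. Then there are numbers $u_{P,a}$ such that
$$\sum_au_{P,a}=0\ \text{ for each }P,\qquad\sum_Pp_P\sum_au_{P,a}(X_{P,a},r_{P,a})=(G,-t).\tag{4}$$
Fix $\eta\in(0,1/4]$ with $\eta|u_{P,a}|<\pi_{P,a}/4$ for all $P,a$, and put
$$\theta_\pm=\tfrac12\pm\eta,\qquad\ell^\pm_{P,a}=\pi_{P,a}\mp\frac{\eta u_{P,a}}{\theta_\pm}.$$
Each $\ell^\pm_P$ is a positive probability vector, and
$$\theta_+\ell^+_{P,a}+\theta_-\ell^-_{P,a}=\pi_{P,a}.\tag{5}$$

*The catalog.* Take two copies $C_+,C_-$ of the circle of length one. For each $P$, partition $C_\pm$ into half-open arcs of lengths $\ell^\pm_{P,a}$, labeled by the items $a$. Consider the $N$ rotations of these partitions by multiples of $1/N$. Cut both circles at every endpoint that occurs on either circle. The resulting $O(N)$ cells form the catalog. For a cell $\omega\subseteq C_\pm$ of length $|\omega|$, set $\nu_\omega=\theta_\pm|\omega|$.

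*The instances.* Fix $P$ and a rotation. Treat each cell $\omega$ as a clone of the item $a$ whose arc contains it, with share $\nu_\omega/\pi_{P,a}$. By (5), the shares of each item sum to one, so this is a split of $P$. By clone invariance its target is $\nu$, for every $P$ and every rotation. Its logging law satisfies $\beta_\omega F_\omega=\nu_\omega X_{P,a}$.

*The worlds.* In the first world, draw $P\sim p$ and a uniform rotation. The fraction of rotations that place a cell in a given arc is within $1/N$ of the arc's length. Hence, by (4), for $\omega\subseteq C_\pm$,
$$\frac{\bar P(\omega,\cdot)}{|\omega|}=\theta_\pm\sum_{P,a}p_P\ell^\pm_{P,a}X_{P,a}+O(1/N)=\theta_\pm G\mp\eta G+O(1/N)=\frac G2+O(1/N),$$
$$\bar r_\omega=\sum_Pp_PV_P(\pi_P)\pm\frac{\eta t}{\theta_\pm}+O(1/N).$$
The errors are uniform over cells, and errors in measures are in total variation norm.

The second world exchanges the two circles. The two pooled logs are then within $O(1/N)$ in total variation. Put $\Delta=\eta t/\theta_++\eta t/\theta_-\ge4\eta t$. Up to $O(1/N)$, a distribution $q$ has regrets
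$$\Delta\bigl(\theta_+-q(C_+)\bigr)\quad\text{and}\quad\Delta\bigl(\theta_+-q(C_-)\bigr)$$
in the two worlds. Their average is $\eta\Delta\ge4\eta^2t$.

Apply Lemma A.1 with $N$ a large multiple of $n$ and $m$ a large multiple of $n^2$. Every learner then has regret at least $2\eta^2t$ on some environment built from splits of $\mathcal Q$. This bound does not depend on $n$, contradicting learnability. This proves (3).

**Step 2: A weight for each menu.** We use the lemma of Stiemke (1915). For finitely many vectors in a finite-dimensional real space, either a combination with all coefficients strictly positive vanishes, or some linear functional is nonnegative on all of them and positive on at least one.

Apply it in $(E\times\mathbb R)/D$ to $(0,-1)$ and the vectors $(G_P,0)$. After normalization, (3) excludes the first alternative. We obtain a nonzero functional $(X,r)\mapsto w(X)-\kappa r$ that vanishes on $D$, with $\kappa\ge0$ and $w(G_P)\ge0$ for every $P\in\mathcal Q$.

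Vanishing on $D$ means that $w(X_{P,a})-\kappa r_{P,a}$ does not depend on $a$. This is (1) for every $P\in\mathcal Q$.

**Step 3: One weight for all menus.** Fix $F_0\in\mathcal F$. For $F\in\mathcal F$, let $P^F$ be the uniformly logged two-item instance with laws $(F_0,F)$. Let $g_0^F,g_1^F>0$ be its two ratios $\beta_a/T(P^F)_a$.

Call a menu *complete* if it uses $F_0$ and, for every law $F$ that it uses, contains both $P^F$ and the one-item instance with law $F$. Every menu is contained in a complete menu, and finite unions of complete menus are complete.

On a complete menu, Step 2 gives $w(F)\ge0$ for each law used, by the one-item instances. The instances $P^F$ give
$$w(F)=\frac{g_0^F\,w(F_0)+\kappa\,(r(F)-r(F_0))}{g_1^F}.\tag{6}$$
Since $(w,\kappa)\ne0$, it follows that $w(F_0)+\kappa>0$. Rescale so that $w(F_0)=1-\kappa$.

For every $\kappa\in[0,1]$, formula (6) with $w(F_0)=1-\kappa$ defines a function $w_\kappa$ on all of $\mathcal F$. For a complete menu, consider the set of $\kappa$ for which $w_\kappa$ is nonnegative on its laws, respects all linear relations among those laws, and satisfies (1) on its instances. This set is closed, and we have shown that it is nonempty. It shrinks as the menu grows.

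By compactness of $[0,1]$, one $\kappa$ works for all complete menus. The corresponding $w_\kappa$ extends linearly to $\operatorname{span}\mathcal F$. It is nonzero, since otherwise $\kappa=1$ and (6) would make all means equal. ∎

### A.3 Theorem 4.3 and Corollary 4.4 Proofs

We adapt the standard exponential-moment argument for maximum likelihood (Zhang, 2006). For $\pi\in\Pi$, put
$$x=\sqrt{\pi(a|s)/\pi^*(a|s)},\qquad\phi(\pi)=\mathbb E[w(y)(x-1)].$$
Concavity gives $x^{w/W}\le1+(w/W)(x-1)$, with $0^0=1$. Therefore
$$\mathbb E\prod_{i=1}^nx_i^{w(y_i)/W}\le e^{n\phi(\pi)/W}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ the product is at most $(|\Pi|/\delta)e^{n\phi(\pi)/W}$ for every $\pi\in\Pi$. For $\hat\pi$ the product is at least one, since its weighted likelihood is at least that of $\pi^*$. Hence $-2\phi(\hat\pi)\le\epsilon_n$.

Now use $2(x-1)=(x^2-1)-(x-1)^2$ and (1). The term $c(P_s)$ cancels because both policies sum to one, leaving
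$$-2\phi(\pi)=\kappa\bigl(V(\pi^*)-V(\pi)\bigr)+\mathbb E_s\sum_a\beta_aw(F_a)(x_a-1)^2.$$
The last term is nonnegative, which proves the case $\kappa>0$. For $\kappa=0$ and $\pi=\hat\pi$, it equals $\mathbb E_s[Z(P_s)h_s^2]$. Total variation at $s$ is at most $h_s$, so Cauchy–Schwarz gives the regret bound. The same proof applies when the weight also depends on $s$. ∎

For the corollary, the functional in Theorem 4.2 is the expectation of a nonnegative function in both cases. For ratings, it is a vector indexed by $\mathcal Y$, and is nonnegative because $\mathcal F$ is dense in the simplex. For noiseless rewards, take $w(y)=w(\delta_y)$. Thus statement 1 implies statement 2.

On a menu only finitely many rewards occur, so $w$ is bounded there. If $\kappa=0$, applying (1) to two-item instances shows that $w(F)>0$ for all $F\in\mathcal F$. Splitting preserves $Z$, so $Z$ is bounded below on splits of a menu. Theorem 4.3 now shows that statement 2 implies statement 3, which trivially implies statement 1. ∎

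### A.4 Theorem 4.5 Proof

Take $(w,\kappa)$ from Corollary 4.4. Every law has full support, so $Z(P)>0$. Let $\pi=T(P)$. Multiplying (1) by $r_a-V_P(\pi)$ and summing gives
$$Z(P)\bigl(V_P(T_w(P))-V_P(\pi)\bigr)=\kappa\,\mathrm{Var}_{a\sim\pi}(r_a)\ge0.\tag{7}$$
This proves (a).

If $T$ is safe, then so is $T_w$. Fix $G\in\mathcal F$ and a signed measure $v$ on $\mathcal Y$ of total mass zero. For small $\epsilon$, log two items uniformly, with laws $G\pm\epsilon v$. The gain of $T_w$ is $\epsilon^2w(v)r(v)/w(G)$. Hence $w(v)r(v)\ge0$ for every such $v$.

If $r(v)=0$ but $w(v)\ne0$, a small perturbation of $v$ would make this product negative. So on measures of mass zero, $w=\alpha r$ for some $\alpha\ge0$. That is,
$$w(y)=\alpha(y-y_0)+\alpha_0,\qquad\alpha,\alpha_0\ge0.\tag{8}$$
The gain of $T_w$ is then
$$\frac{\alpha\,\mathrm{Var}_\beta(r)}{\alpha(V_P(\beta)-y_0)+\alpha_0}\le\frac{\mathrm{Var}_\beta(r)}{V_P(\beta)-y_0},$$
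with equality when $\alpha_0=0$. Together with (a) and Corollary 4.4, this proves (b). ∎

### A.5 Theorem 4.6 Proof

Sufficiency follows from Theorem 4.3. In (a), use $\mathbb Ee^{(\mu+\xi)/\lambda}\propto e^{\mu/\lambda}$; in (b), use $w=1$. For necessity, take $(w,\kappa)$ from Theorem 4.2 and write $g_a=\beta_a/T(P)_a$.

**(a)** Let $f(\mu)\ge0$ be the value of $w$ on the law of $\mu+\xi$. Log two items uniformly, with means $\mu$ and $\mu+1$. Safety gives $g_1\le1\le g_0$, and (1) gives
$$f(\mu+1)\ge g_1f(\mu+1)=g_0f(\mu)+\kappa\ge f(\mu)+\kappa.$$
Thus $0\le f(-k)\le f(0)-k\kappa$ for every integer $k\ge1$, so $\kappa=0$. Two-item instances then show that $f>0$ everywhere, and $T(P)_a\propto\beta_af(r_a)$.

Because $T$ is advantage-based, $f(\mu+b)/f(b)$ does not depend on $b$. So $\log(f/f(0))$ is additive. Safety makes it nondecreasing, and hence it equals $\mu/\lambda$ for some $\lambda\in(0,\infty]$.

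**(b)** The weight has the form (8). Given an instance, raise every mean by the same small $b>0$. This is possible because the means of $\mathcal F$ form an open interval, and it leaves every $g_a$ unchanged. Subtracting the two versions of (1) shows that $\alpha bg_a$ does not depend on $a$.

If $\alpha>0$, this gives $T(P)=\beta$. If $\alpha=0$, then $T_w$ is behavior cloning. Safety and (7), applied to an instance with unequal means, force $\kappa=0$. So again $T(P)=\beta$. ∎

### A.6 Theorem 4.7 Proof

**Upper bounds.** For Exp-RSFT, apply Theorem 4.3 with $W=e^H$ and $Z\ge1$, and integrate the tail. For (c), use the weights $e^{y/\lambda}/Z(P_s)=\pi^*(a|s)/\beta_a\le5$, whose conditional mean is one.

**Step 1: Construction.** Let $L=\lfloor H/\log2\rfloor\ge3$, let $0<\gamma\le1/(3L)$, and put $\rho=1+\gamma$. *Level* $j$ is the reward $j\lambda\log2$, for $0\le j\le L$.

A *type $(i,j)$ with flow $f$* places item 1 at level $i$ with mass $\rho f2^{-i}$, and item 2 at level $j$ with mass $f2^{-j}$. Its logging probabilities are proportional to these masses, and its probability in the world is proportional to their sum. Every type has target $(p,1-p)$, where $p=\rho/(1+\rho)$ and $2p-1\ge\gamma/3$.

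Give flow one to the types $(0,1)$, $(1,2)$, $(2,0)$ and $(L,L)$. For $0\le j<L$, give type $(j+1,j)$ the flow $f_j$ defined by
$$f_{-1}=0,\qquad f_j=\rho f_{j-1}+\gamma\mathbf 1\{j\le2\}.$$
All logging odds lie in $[1/4,4]$, as required. Since $\rho^L\le e^{1/3}$, we have $f_j\le3\gamma\rho^j\le1/2$.

**Step 2: The log hides the better item.** At each level $j<L$, the two items have equal total mass, because
$$2^{-j}\rho\bigl(\mathbf 1\{j\le2\}+f_{j-1}\bigr)=2^{-j}\bigl(\mathbf 1\{j\le2\}+f_j\bigr).$$
At level $L$, their masses are $2^{-L}(1+\zeta)$ and $2^{-L}$, where $\zeta=\gamma+\rho f_{L-1}\le6\gamma$. Summing over levels, the total mass $\Gamma$ lies in $[3,6]$.

The pooled logs of this world and its mirror image thus differ only at level $L$. Their KL divergence is
$$2^{-L}\zeta\log(1+\zeta)/\Gamma\le12\gamma^22^{-L}.$$

To compute $\Delta=\bar r_1-\bar r_2$, weight each level difference by the total mass of its type. The first three types contribute
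$$-(\rho+\tfrac12)-(\tfrac\rho2+\tfrac14)+2(\tfrac\rho4+1)=\tfrac14-\gamma,$$
and all other contributions are nonnegative. Hence $\Delta\ge(\lambda\log2)(\tfrac14-\tfrac19)/6\ge\lambda/64$.

**Step 3: Testing.** We use the hypercube method of Assouad (1983). Form $d$ equally likely groups of contexts. In each group, independently choose the world or its mirror image. Let $\Pi$ contain the $2^d$ resulting targets. As in Lemma A.1, with sufficiently many contexts we may assume that instances are drawn afresh at each visit, at arbitrarily small cost.

By Pinsker's inequality, changing the world in one group changes the law of the log by at most
$$\tau=\gamma\sqrt{6n/(2^Ld)}$$
in total variation. Let $q$ be the probability that the learner assigns to item 1 at a test context in that group.

The squared errors in the two worlds satisfy $(q-p)^2+(q-1+p)^2\ge(2p-1)^2/2$. So the average of $h_s^2$ is at least $(1-\tau)\gamma^2/36$. For (a), take $\gamma^2=2^Ld/(24n)$. The assumption on $n$ ensures $\gamma\le1/(3L)$, and $\tau=1/2$. Since $2^L\ge e^H/2$, the lower bound follows.

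The regrets in the two worlds are $\Delta(p-q)$ and $\Delta(q-1+p)$. Their average expectation is at least $\frac\Delta2(2p-1-\tau)$. For (b), take $\gamma=1/(3L)$ and $n\le2^Ld/216$, so that $\tau\le\gamma/6$. The regret is then at least $\lambda/(2304L)$, which is of order $\lambda^2/R$. ∎

### A.7 Proposition 5.1 Proof

Suppose that the zero set $B$ of $\pi=T(P)$ is nonempty. Put
$$b=\sum_{a\in B}\beta_a,\qquad F_B=\frac1b\sum_{a\in B}\beta_aF_a,\qquad G=\sum_{a\notin B}\beta_aF_a.$$
Choose $F_-\in\mathcal F$ with $r(F_-)<r(F_B)$. For a large integer $K$, let
$$\alpha=\frac1{Kb},\qquad F=\frac{(1-1/K)F_B-\alpha G}{1-\alpha}.$$
The measure $F$ has mass one and tends to $F_B$. Hence $F\in\mathcal F$ for large $K$.

Take $K$ unit circles. World $j$ mixes two kinds of context.

- With probability $\alpha$, split $P$ as follows. Each $a\notin B$ occupies an arc of length $\pi_a$ on every circle other than $j$. Each $a\in B$ occupies an arc of length $\beta_a/b$ on circle $j$. Rotate all arcs by a uniform multiple of $1/N$, and make each item's shares proportional to length.
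- With probability $1-\alpha$, log uniformly over the circles other than $j$, all with law $F$. Leave circle $j$ unlogged, with law $F_-$.

As in A.2, the catalog consists of the cells cut out by all arc endpoints. In both kinds of context, clone invariance makes the target uniform over the circles other than $j$.

Up to $O(1/N)$, the pooled log has density $\alpha bF_B=F_B/K$ on circle $j$. On each other circle it has density
$$\frac{\alpha G+(1-\alpha)F}{K-1}=\frac{F_B}K.$$
So all $K$ pooled logs agree up to $O(1/N)$. To the same accuracy, pooled means on the other circles exceed those on circle $j$ by
$$\Delta=\alpha\bigl(V_P(\pi)-r(F_B)\bigr)+(1-\alpha)\bigl(r(F)-r(F_-)\bigr).$$

Fix $K$ large enough that $\Delta>0$. Every $q$ has average regret $\Delta/K+O(1/N)$. The proof of Lemma A.1 applies unchanged to unlogged items, and contradicts learnability.

For $T_w$, the identity $-2\phi(\hat\pi)=\mathbb E_s[Z(P_s)h_s^2]$ in A.3 still holds, because $h_s^2=2-2\sum_a\sqrt{\hat\pi(a|s)\pi^*(a|s)}$. Hence its guarantee is unchanged. ∎

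### A.8 Proposition 5.2 Proof

Let $z(P)=\mathbb E_\beta\max(A_a,0)=\frac12\mathbb E_\beta|A_a|$. When $z>0$, the gain is $\mathbb E_\beta[\max(A_a,0)^2]/z\ge z$. Clone invariance and dependence only on $\beta$ and the advantages are immediate.

The learner combines signed baseline weights, as in off-policy REINFORCE (Arnal et al., 2025), with a bounded pairwise test in the style of Baraud et al. (2017). Choose $\gamma\in(0,1]$ at most half of every positive $z(P)$ on the menu. For policies $\pi,\pi'$, let $D_s$ be their total variation distance at $s$, and let $\psi=(\pi-\pi')/(\pi+\pi')$, with $0/0=0$. Define
$$\hat S(\pi,\pi')=\frac1n\sum_i\bigl(y_i-V_{P_{s_i}}(\beta)+\gamma D_{s_i}^2\bigr)\psi(s_i,a_i).$$
This statistic is antisymmetric. Write $S$ for its expectation, and let $\hat\pi$ maximize $\min_{\pi'\in\Pi}\hat S(\pi,\pi')$ over $\pi\in\Pi$.

For the pair $(\pi^*,\pi')$ at a fixed context, Cauchy–Schwarz gives
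$$\sum_a\pi^*_a\psi_a=\frac12\sum_a\frac{(\pi^*_a-\pi'_a)^2}{\pi^*_a+\pi'_a}\ge D_s^2.$$

If $z>0$, then $\beta_aA_a=z\pi^*_a$ on the support of $\pi^*$. Off that support, both $\beta_aA_a$ and $\psi_a$ are nonpositive. The conditional mean of a summand is thus at least $(z-\gamma)D_s^2\ge\gamma D_s^4$.

If $z=0$, then $\beta=\pi^*$ and every $\beta_aA_a$ vanishes. The conditional mean is again at least $\gamma D_s^4$. Therefore
$$S(\pi^*,\pi')\ge\gamma\,\mathbb E_sD_s^4\ge0\qquad\text{for every }\pi'.$$

The summands lie in $[-2,2]$. By Hoeffding's inequality, with probability $1-\delta$ we have $|\hat S-S|\le\epsilon=O\bigl(\sqrt{\log(|\Pi|/\delta)/n}\bigr)$ for all pairs. On this event,
$$\hat S(\hat\pi,\pi^*)\ge\min_{\pi'}\hat S(\pi^*,\pi')\ge-\epsilon,$$
so $S(\pi^*,\hat\pi)\le2\epsilon$. The regret is at most $\mathbb E_sD_s\le(2\epsilon/\gamma)^{1/4}$, which tends to zero independently of the numbers of contexts and items. ∎
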